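# A convergent normal expansion for the Dirichlet density in arbitrary dimension, with applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We expand the logarithm of the ratio between a Dirichlet density and its moment-matched normal density in an explicit series of polynomials. The series converges on the whole open simplex, in every dimension and for all positive parameters. We bound its remainder pointwise, compute the mean square of the remainder exactly, and show that no polynomial of the same degree does better. This extends the fixed-dimensional, two-term asymptotic expansion of Ouimet (2022). As applications, we find the exact range of dimensions in which an expansion of given degree can hold, the order and limiting profile of the total variation distance to the normal law, and the critical growth of the degree when the dimension is proportional to the sum of the parameters.

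## 1 Introduction

Let $d\in\mathbb N$ and $k:=d+1$. A point $\boldsymbol x$ of the simplex $\mathcal S_d:=\{\boldsymbol x\in[0,1]^d:x_1+\dots+x_d\le1\}$ is given the extra coordinate $x_k:=1-x_1-\dots-x_d$. For parameters $a_1,\dots,a_k>0$, put
$$A:=\sum_{i=1}^ka_i,\qquad b_i:=A-a_i,\qquad r_i:=\frac{a_i}{A},\qquad y_i:=\frac{x_i}{r_i}-1 .$$
The Dirichlet density on $\mathcal S_d$, and the normal density on $\mathbb R^d$ that shares its first two moments, are
$$K(\boldsymbol x)=\Gamma(A)\prod_{i=1}^k\frac{x_i^{a_i-1}}{\Gamma(a_i)},\qquad g(\boldsymbol x)=\frac{(A+1)^{d/2}}{\sqrt{(2\pi)^d\prod_{i=1}^kr_i}}\exp\Big(-\frac{A+1}{2}\sum_{i=1}^kr_iy_i^2\Big).$$
We study $\Lambda:=\log(K/g)$.

Ouimet (2022, Theorem 1) took $a_i=N\alpha_i$, fixed $d$ and the $\alpha_i$, and let $N\to\infty$. With $\delta_i:=\sqrt{A+1}\,(x_i-r_i)$, he approximated $\Lambda$ by a quartic polynomial on the region $\max_i|\delta_i|\le\eta N^{1/6}$, $\eta\in(0,1)$. The error is $O(N^{-3/2}(1+\|\boldsymbol\delta\|_1)^5)$, with a constant that depends on the parameters, and hence on $d$, in an unspecified way.

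Our first aim is to replace this approximation by an identity (Theorem 1), with no restriction on the order, the dimension, the parameters or the interior point $\boldsymbol x$. Taking more Taylor terms cannot achieve this, because the Taylor series of $\log x_i$ at $r_i$ diverges for $x_i>2r_i$. We use Jacobi polynomials instead. Theorem 2 then gives the size of the remainder within numerical factors that depend on neither the degree nor the dimension.

Our second aim is to determine when a polynomial expansion of $\Lambda$ can be accurate at all. Section 3.1 gives a necessary and sufficient condition for each fixed degree $D$. For comparable parameters it reads $d=o(A^{1-1/D})$. Section 3.2 turns the total variation bound of Ouimet (2022, Theorem 2) into a two-sided estimate for all parameters and finds the limiting profile. Section 3.3 treats $a_1=\dots=a_k=a$ with $a$ fixed, so that $d$ is proportional to $A$. For $a\ge2$, the critical degree is then $d^{1/a}$ in mean square, but only $d^{1/(2a)+o(1)}$ in probability.

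The closest work in growing dimension concerns the Laplace approximation. Katsevich (2023) isolated its cubic error term and found the order of its total variation error in the Dirichlet–multinomial model. Peiretti and Kasprzak (2026) studied skew-symmetric refinements. Katsevich and Katsevich (2026) approximated densities proportional to $e^{-\lambda f}$ to any fixed order $L$ when $d^{L+1}/\lambda^L\to0$, assuming that the standardized derivatives of $f$ have bounded operator norms. For the symmetric Dirichlet law this assumption forces $\lambda=O(A/d)$, so a direct application still needs $d^2=o(A)$. In dimension one, Chen and Huang (2026) found the exact total variation asymptotics for symmetric beta laws.

Several of our ingredients are classical. These include the Jacobi series of the logarithm and the orthogonality relations of Lemma 2(i), for which see Lee (1971) and Griffiths and Spanò (2011). We include short proofs. The idea of projecting a log-density on polynomials is used by Barron and Sheu (1991). Our converse results rely on inequalities of Carbery and Wright (2001) and Beurling (1933), which are stated in Appendix B.

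**Remark 1.** The Dirichlet and normal laws above are denoted by $\mathbb P$ and $\mathbb Q$. Functions of $\boldsymbol x$ inside expectations, probabilities and $L^p$ norms are evaluated at $\boldsymbol X\sim\mathbb P$. Sums over $i$ run from $1$ to $k$. We write $\mathcal P_D$ for the polynomials in $\boldsymbol x$ of total degree at most $D$, $(z)_n:=z(z+1)\cdots(z+n-1)$, $\psi:=\Gamma'/\Gamma$, and $\Phi$ for the standard normal distribution function. Also,
$$a_{\min}:=\min_ia_i,\qquad S_m:=\sum_ia_i^{-m}.$$
The positive constants $c$, $C$, and those implicit in $O(\cdot)$ and $\asymp$, are universal unless a dependence is indicated.

## 2 Main results

For $n\ge1$, define
$$F_{n,i}(t):=\sum_{j=0}^n\frac{(-n)_j(A+n-1)_j}{(a_i)_j\,j!}\,t^j,\qquad \theta_n:=\frac1n+\frac1{A+n-1}.$$
The $F_{n,i}$ are the Jacobi polynomials of the $\mathrm{Beta}(a_i,b_i)$ law, and $F_{1,i}(x_i)=-y_i$. The terms of our expansion are
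$$T_0:=\log\frac{\Gamma(A)}{\prod_i\Gamma(a_i)}+\sum_i(a_i-1)\{\psi(a_i)-\psi(A)\}+\frac d2\log\frac{2\pi e}{A+1}+\frac12\sum_i\log r_i$$
and $T_n(\boldsymbol x):=\sum_iw_{n,i}F_{n,i}(x_i)$ for $n\ge1$, where
$$w_{1,i}:=\frac{2(A+1)}{A(A+2)},\qquad w_{2,i}:=1-\frac{(2A+3)a_i-1}{(A+1)(A+2)},\qquad w_{n,i}:=-(a_i-1)\theta_n\quad(n\ge3).$$
For $D\ge2$, put $R_D:=\Lambda-\sum_{n=0}^DT_n$ and $\sigma_D:=\|R_D\|_2$.

**Theorem 1.** *Let $d\ge1$, $a_1,\dots,a_k>0$ and $D\ge2$ be arbitrary.*

*(a) We have*
$$\log\frac{K(\boldsymbol x)}{g(\boldsymbol x)}=\sum_{n=0}^\infty T_n(\boldsymbol x),\tag{1}$$
*locally uniformly in the interior of $\mathcal S_d$ and in $L^2(\mathbb P)$. The terms are orthogonal, and $T_0=\mathbb E\Lambda$ is the Kullback–Leibler divergence of $\mathbb P$ from $\mathbb Q$.*

*(b) At every interior point,*
$$|R_D(\boldsymbol x)|\le\sum_i\frac{|a_i-1|}{(A+2D)\,x_i}\Big\{\Big(1+\frac{a_i}D\Big)|F_{D+1,i}(x_i)|+|F_{D,i}(x_i)|\Big\}.\tag{2}$$
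*In particular, if $a_{\min}\ge1$, then*
$$|R_D(\boldsymbol x)|\le C_D\sum_i\frac{r_i}{x_i}\,a_i\big(|y_i|+a_i^{-1/2}\big)^{D+1}.\tag{3}$$

*(c) We have $\sigma_D^2=\min_{u\in\mathcal P_D}\mathbb E(\Lambda-u)^2=\sum_{n>D}v_n$, where, for $n\ge3$,*
$$v_n:=\mathbb ET_n^2=\frac{\theta_n(n-1)!}{(A)_n}\Big\{\sum_i(a_i-1)^2\frac{(b_i)_n}{(a_i)_n}+(-1)^n\sum_{i\ne j}(a_i-1)(a_j-1)\Big\}.\tag{4}$$

*Proof of Theorem 1.* Let $\mathcal V_n$ be the orthogonal complement of $\mathcal P_{n-1}$ in $\mathcal P_n\subset L^2(\mathbb P)$. By Lemma 2(i), $F_{n,i}(x_i)\in\mathcal V_n$. Applying Lemma 1(i) to each $\log x_i$ gives, in $L^2(\mathbb P)$,
$$\log K=\mathbb E\log K-\sum_{n\ge1}\theta_n\sum_i(a_i-1)F_{n,i}(x_i).\tag{5}$$
Since $\sum_ia_iy_i=0$, the term $n=1$ contributes $-\frac{A+1}A\sum_iy_i$.

The definition of $F_{2,i}$ can be rearranged as
$$y_i^2=\frac{b_i}{a_i(A+1)}+\frac{2(1-2r_i)}{r_i(A+2)}\,y_i+\frac{A^2(a_i+1)}{a_i(A+1)(A+2)}\,F_{2,i}(x_i).$$
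Using $\sum_ir_iy_i=0$, we obtain
$$\frac{A+1}2\sum_ir_iy_i^2=\frac d2+\frac{A+1}{A+2}\sum_iy_i+\frac A{2(A+2)}\sum_i(a_i+1)F_{2,i}(x_i).\tag{6}$$
Add (5), (6) and the constant term of $-\log g$. The coefficient of $F_{1,i}$ is $\frac{A+1}A-\frac{A+1}{A+2}=w_{1,i}$. That of $F_{2,i}$ is $\frac{A(a_i+1)}{2(A+2)}-(a_i-1)\theta_2=w_{2,i}$. The constant is $T_0$. This proves (1) in $L^2(\mathbb P)$, with $T_n\in\mathcal V_n$.

It follows that $\sum_{n\le D}T_n$ is the orthogonal projection of $\Lambda$ on $\mathcal P_D$. Parseval's identity and the covariances in Lemmas 1(i) and 2(i) give (c).

Because (6) has degree two, $R_D=\sum_i(a_i-1)\rho_{D,i}(x_i)$, where $\rho_{D,i}$ is the remainder in Lemma 1 for the parameters $(a_i,b_i)$. Thus (2) follows from Lemma 1(ii). Lemma 1(iii) and the inequality $1\le a_i(|y_i|+a_i^{-1/2})$ then give (3).

Finally, fix the parameters. Darboux's formula (Szegő, 1975, Theorem 8.21.8) gives
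$$F_{n,i}(t)=\frac{n!}{(a_i)_n}P_n^{(a_i-1,b_i-1)}(1-2t)=O(n^{1/2-a_i})$$
on compact subsets of $(0,1)$, with a constant depending on the parameters and the subset. By (2), $R_D$ tends to zero locally uniformly, at least as fast as $D^{-1/2-a_{\min}}$. ∎

**Remark 2.** Take $a_i=N\alpha_i$ and $D=4$. Then (3) is $O_{\boldsymbol\alpha}(N^{-3/2}(1+\|\boldsymbol\delta\|_1)^5)$ on the fixed region $\{x_i\ge r_i/2\text{ for all }i\}$. This is the error that Ouimet (2022) obtained on a region of diameter $O(N^{-1/3})$. Comparing the two results for bounded $\boldsymbol\delta$ shows that the coefficients of the two quartics in $\boldsymbol\delta$ agree up to $O_{\boldsymbol\alpha}(N^{-3/2})$.

The series for $\sigma_D^2$ can be summed up to numerical factors.

**Theorem 2.** *Let $d\ge2$, $a_{\min}\ge2$ and $D\ge2$. Then*
$$\frac{\Theta_D}{26}\le\sigma_D^2\le2\,\Theta_D,\qquad\text{where }\ \Theta_D:=\frac{D!}{D+1}\sum_i\frac{a_i-1}{(a_i)_D}\cdot\frac{(b_i)_{D+1}}{(A)_{D+1}}.\tag{7}$$
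*In particular, $\sigma_D^2\asymp_DS_{D-1}$. If all the $a_i$ equal $a$ and $D\le d$, then $\sigma_D^2\asymp_ad\,D^{-a}$.*

*Proof of Theorem 2.* We first show that the second sum in (4) cannot cancel the first. Order the parameters so that $a_1\ge\dots\ge a_k$, fix $n\ge3$, and put
$$\omega_i:=a_i-1\ge1,\qquad W:=\sum_i\omega_i,\qquad f_i:=\omega_i^2\,(b_i)_n/(a_i)_n .$$
Let $i\ge2$ and $t:=W/\omega_i-1\ge i-1$. Since $b_i\ge a_i$, we have $f_i\ge\omega_i^2(b_i)_3/(a_i)_3$. Since $b_i=t\omega_i+d$,
$$\frac{b_i+j}{a_i+j}\ge\frac{t\omega_i+2+j}{\omega_i+1+j}\ge\min\Big\{t,\frac{t+2+j}{2+j}\Big\},\qquad j=0,1,2.$$
The last step holds because the middle expression is monotone in $\omega_i\in[1,\infty)$ for fixed $t$. If $t\ge2$, it follows that
$$\frac{f_i}{W^2}\ge\frac{(t+2)(t+3)(t+4)}{24(t+1)^2}=\frac12+\frac{t(t-1)(t-2)+12}{24(t+1)^2}\ge\frac12 .$$
If $1\le t<2$, which can happen only for $i=2$, then $f_i/W^2\ge t/(t+1)^2\ge2/9$. As $k\ge3$, we conclude that
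$$0\le\sum_{i\ne j}\omega_i\omega_j\le\Big(1-\frac1k\Big)W^2\le\frac{12}{13}\Big(\frac{k-2}2+\frac29\Big)W^2\le\frac{12}{13}\sum_if_i .$$
With $c_{n,i}:=(n-1)!\,(b_i)_n/\{(a_i)_n(A)_n\}$, this gives
$$\frac1{13}\sum_i\omega_i^2\theta_nc_{n,i}\le v_n\le2\sum_i\omega_i^2\theta_nc_{n,i}.\tag{8}$$

To sum over $n$, drop the index $i$ and set $V_n:=n!\,(b)_{n+1}/\{(n+1)(a)_n(A)_{n+1}\}$. Then $V_n\le1/(n+1)$, and
$$\frac{V_{n-1}-V_n}{c_n}=\frac{a-1}n+\frac1{n+1}+\frac{an}{(n+1)(A+n)} .$$
The right side is at most $a\theta_n$. Its last two terms add up to at least $a/(A+n)\ge(a-1)/(A+n-1)$, so it is at least $(a-1)\theta_n$. Telescoping yields
$$\frac{V_D}{a}\le\sum_{n>D}\theta_nc_n\le\frac{V_D}{a-1}.$$
Together with (8) and $(a-1)/a\ge1/2$, this proves (7).

For $i\ge2$, the ratio $(b_i)_{D+1}/(A)_{D+1}$ lies in $[2^{-D-1},1]$, and these indices carry at least half of $S_{D-1}$. Hence $\Theta_D\asymp_DS_{D-1}$. For equal parameters and $D\le d$, the same ratio is at least $(1-1/k)^k\ge1/4$, and $D!/(a)_D\asymp_aD^{1-a}$. ∎

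## 3 Applications

A mean square can be dominated by rare events. We therefore also consider the error in probability of the best expansion of degree $D\ge2$:
$$\Delta_D:=\inf_{u\in\mathcal P_D}\mathbb E\min\{1,|\Lambda-u|\}.$$
Lower bounds on $\Delta_D$ transfer to the total variation distance $\|\mathbb P-\mathbb Q'\|:=\sup_B|\mathbb P(B)-\mathbb Q'(B)|$. Suppose that $\mathbb Q'$ has density $e^v\mathbf 1_B$, with $v\in\mathcal P_D$ and $B$ a Borel set. Since $v-\log g\in\mathcal P_D$ and $|1-e^z|\ge(1-e^{-1})\min\{1,|z|\}$,
$$\|\mathbb P-\mathbb Q'\|\ge\tfrac12\,\mathbb E\big|1-e^v\mathbf 1_B/K\big|\ge\tfrac12(1-e^{-1})\,\Delta_D.\tag{9}$$

### 3.1 Range of validity of expansions of fixed degree

**Theorem 3.** *Let $d\ge2$, $a_{\min}\ge2$ and $D\ge2$. Then*
$$\Delta_D\asymp_D\min\big\{1,S_{D-1}^{1/2}\big\},$$
*and the partial sum $\sum_{n\le D}T_n$ attains this order. Moreover, for all $u\in\mathcal P_D$ and $t\ge1$,*
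$$\mathbb P(|\Lambda-u|\le t)\le CD\,(t/\sigma_D)^{1/D}.\tag{10}$$

Thus some expansion of degree $D$ has a remainder tending to zero in probability if and only if $\sum_ia_i^{1-D}\to0$. When $a_i\asymp A/d$, a quartic expansion exists exactly for $d=o(A^{3/4})$.

*Proof of Theorem 3.* The upper bound follows from Theorem 2, since $\mathbb E\min\{1,|R_D|\}\le\min\{1,\sigma_D\}$.

For the rest, we use the standard device of passing to the region under the graph of $\log K$. Let $\mathcal E$ be a standard exponential variable independent of $\boldsymbol X$, and let $V:=\log K(\boldsymbol X)-\mathcal E$. The pair $(\boldsymbol X,V)$ has density $e^v\mathbf 1\{v<\log K(\boldsymbol x)\}$, which is log-concave because $K$ is. For $u\in\mathcal P_D$,
$$\Lambda-u-\mathcal E=V-\log g(\boldsymbol X)-u(\boldsymbol X)$$
is a polynomial of degree at most $D$ in $(\boldsymbol X,V)$. Its variance is at least $\sigma_D^2$, by Theorem 1(c). Hence (B.2) gives
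$$(1-e^{-1})\,\mathbb P(|\Lambda-u|\le t)\le\mathbb P(|\Lambda-u-\mathcal E|\le2t)\le CD\,(2t/\sigma_D)^{1/D},$$
which proves (10).

Next we show that
$$\|R_D\|_4\le C_D\big(\sigma_D+\min\{1,S_{D-1}\}\big).\tag{11}$$
Applying (B.1) to $R_D-\mathcal E$ gives $\|R_D\|_4\le C_D(\sigma_D+1)$. This suffices unless $S_{D-1}\le16^{1-D}$, in which case $a_{\min}\ge16$. In that case, write $R_D=(R_D-R_{2D-1})+R_{2D-1}$. The first part belongs to $\mathcal P_{2D-1}$ and has $L^2$ norm at most $\sigma_D$, so its $L^4$ norm is at most $C_D\sigma_D$ by (B.1). For the second part, (3) and Lemma 2(ii) give
$$\|R_{2D-1}\|_4\le C_D\sum_ia_i\,\|r_i/X_i\|_8\,\big\|(|y_i|+a_i^{-1/2})^{2D}\big\|_8\le C_DS_{D-1}.$$
This proves (11).

By Theorem 2,
$$\sigma_D\ge c_D\min\{1,S_{D-1}\},\tag{12}$$
so $\|R_D\|_4\le C_D\sigma_D$. Given $u\in\mathcal P_D$, write $\Lambda-u=R_D+q$, where $q\in\mathcal P_D$ is orthogonal to $R_D$. By (B.1),
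$$\|\Lambda-u\|_4\le C_D(\sigma_D+\|q\|_2)\le C_D\|\Lambda-u\|_2 .$$
The Paley–Zygmund inequality, applied to $(\Lambda-u)^2$, gives $\mathbb P(|\Lambda-u|\ge\sigma_D/2)\ge c_D$. Therefore
$$\Delta_D\ge c_D\min\{1,\sigma_D\},\tag{13}$$
and Theorem 2 completes the proof. ∎

The hypothesis $d\ge2$ entered the proof of (13) only through (12). We use this observation below.

### 3.2 Total variation between Dirichlet and normal distributions

Put $s:=S_1-(3d+1)/A$ and $\tau:=(s+A^{-2})^{1/2}$.

**Theorem 4.** *(a) For every $d\ge1$ and all $a_1,\dots,a_k>0$,*
$$c\min\{1,\tau\}\le\inf_{\mathbb Q'\ \mathrm{normal}}\|\mathbb P-\mathbb Q'\|\le\|\mathbb P-\mathbb Q\|\le C\min\{1,\tau\}.$$

*(b) Along any sequence of dimensions and parameters with $a_{\min}\ge2$ and $a_{\min}S_1\to\infty$,*
$$\|\mathbb P-\mathbb Q\|=(1+o(1))\Big\{2\Phi\Big(\sqrt{S_1/6}\Big)-1\Big\}.$$

The quantity $S_1$ already appears in the proof of Ouimet's upper bound, and Katsevich (2023) has a two-sided estimate for the Laplace approximation. Part (a) imposes no condition on the parameters, and its lower bound covers all normal laws. For equal parameters with $d\to\infty$ and $d^2/A\to\ell<\infty$, part (b) gives the limit $2\Phi(\sqrt{\ell/6})-1$. If $\ell=0$, it gives $\|\mathbb P-\mathbb Q\|\sim d/\sqrt{3\pi A}$.

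*Proof of Theorem 4.* We first show that, when $a_{\min}\ge1$,
$$T_0=\tfrac13s+O(S_2),\qquad v_3=\tfrac23s+O(S_2).\tag{14}$$
Let $\chi(z):=\frac12\log(2\pi ez)-\log\Gamma(z)+(z-1)\psi(z)-z$. Stirling's series gives $\chi(z)=1/(3z)+O(z^{-2})$ for $z\ge1$. By the definition of $T_0$,
$$T_0=\sum_i\chi(a_i)-\chi(A)+d\big\{\psi(A)-\tfrac12\log(A(A+1))\big\}.$$
The expression in braces is $-1/A+O(A^{-2})$, and $k/A^2\le S_2$. This proves the first estimate. For the second, insert in (4) the relations $\theta_3=\frac13+O(1/A)$ and
$$\frac{(a_i-1)^2(b_i)_3}{(a_i)_3(A)_3}=\frac{(1-r_i)^3}{a_i}+O(a_i^{-2}),\qquad\sum_{i\ne j}\frac{(a_i-1)(a_j-1)}{(A)_3}=\frac{1-\sum_ir_i^2}A+O\Big(\frac k{A^2}\Big).$$
Then use $\sum_i(1-r_i)^3/a_i=S_1-(3d+\sum_ir_i^2)/A$ and $S_1/A\le S_2$.

*Upper bound in (a).* The Cauchy–Schwarz inequality gives $S_1\ge k^2/A$. Hence $s\ge\frac29S_1$ if $d\ge2$, while $s=S_1-4/A\ge0$ if $d=1$. We may assume $\tau\le1/9$. In both cases $S_1\le\frac92s+4/A\le9\tau\le1$, so $a_{\min}\ge1$ and $S_2\le81\tau^2$. Pinsker's inequality and (14) give $\|\mathbb P-\mathbb Q\|\le(T_0/2)^{1/2}\le C\tau$.

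*Lower bound in (a).* Degenerate normal laws are at distance one from $\mathbb P$, so let $\mathbb Q'$ be nondegenerate. If $a_{\min}\ge2$ and $d\ge2$, apply (9) and Theorem 3 with $D=2$, noting that $\tau^2\le2S_1$.

If $a_{\min}\ge2$ and $d=1$, keep only the diagonal term of the smaller parameter in (4). This gives $v_4\ge cS_2$. Together with (14), it yields
$$\tau^2\le s+S_2\le C(v_3+v_4)\le C\sigma_2^2.$$
Since $S_1^2\le2S_2$, condition (12) holds for $D=2$. Now (13) and (9) apply.

If $a_{\min}<2$, let $U\sim\mathrm{Beta}(a,b)$ be a coordinate with $a=a_{\min}\le b$. Let $f$ be its density and $m\le1/2$ its median. For $0<t\le1/2$,
$$\frac{f(t/2)}{f(t)}=2^{1-a}\Big(\frac{1-t/2}{1-t}\Big)^{b-1}\ge\frac14,$$
so $\mathbb P(U\le m/2)\ge1/16$. Suppose that $\|\mathbb P-\mathbb Q'\|\le\varepsilon<1/16$, and let $\Psi$ be the distribution function of the same coordinate under $\mathbb Q'$. The function $\Phi^{-1}\circ\Psi$ is affine. Evaluating it at $0$, $m/2$ and $m$ gives
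$$\Phi^{-1}(\varepsilon)\ge2\,\Phi^{-1}(\tfrac1{16}-\varepsilon)-\Phi^{-1}(\tfrac12+\varepsilon).$$
This fails when $\varepsilon$ is a sufficiently small universal constant.

*Part (b).* Since $a_{\min}S_1\le k$, we have $d\to\infty$ and $s/S_1\to1$. Passing to subsequences, we may assume that $S_1\to\ell\in[0,\infty]$. For every $t\ge1$,
$$1-\|\mathbb P-\mathbb Q\|=\int\min\{K,g\}\le\mathbb P(|\Lambda|\le t)+2e^{-t}.$$
If $\ell=\infty$, then (10) and Theorem 2 show that the distance tends to one, as required.

Let $\ell<\infty$. Then $a_{\min}\to\infty$ and $S_2=o(S_1)$. We have $w_{1,i}\le2/A$ and $|w_{2,i}|\le1$, so Lemmas 1(i) and 2(i) give
$$\mathbb ET_1^2\le4S_1/A^2,\qquad \mathbb ET_2^2\le C(S_2+k^2/A^2)\le C(S_2+S_1/A).$$
Also $\sigma_3^2\le CS_2$ by Theorem 2. In view of (14),
$$\|\Lambda-S_1/3-T_3\|_2^2=o(S_1).\tag{15}$$

Write $X_i=G_i/G$, where the $G_i\sim\mathrm{Gamma}(a_i)$ are independent, and their sum $G$ is independent of $\boldsymbol X$. Define
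$$L_i:=\sum_{j=0}^3\frac{(-3)_j\,G_i^j}{(a_i)_j\,j!},\qquad H:=-\frac13\sum_i(a_i-1)L_i .$$
The Laguerre polynomial $L_i$ has mean zero and variance $6/(a_i)_3$, so $\mathbb EH^2\sim\frac23S_1$. By (B.1), the fourth moments of the summands of $H$ add up to $O(S_2)$. Since $S_2/S_1^2\le1/(a_{\min}S_1)\to0$, Lyapunov's central limit theorem applies to $H$.

The conditional mean $\mathbb E[L_i\mid\boldsymbol X]$ is a cubic in $X_i$ with leading coefficient $-(A)_3/(a_i)_3$. The leading coefficient of $F_{3,i}$ is $-(A+2)_3/(a_i)_3$. As $T_3$ is orthogonal to $\mathcal P_2$,
$$\mathbb E[HT_3]=\frac{(A)_3}{3\theta_3(A+2)_3}\,v_3\sim\tfrac23S_1 .$$
Hence $\|H-T_3\|_2^2=o(S_1)$.

Put $\zeta:=(2S_1/3)^{1/2}$. By (15), $\Lambda=\zeta^2/2+\zeta Z_*$, where $Z_*$ is bounded in $L^2$ and converges in law to a standard normal variable $Z$. Now $\|\mathbb P-\mathbb Q\|=\mathbb E(1-e^{-\Lambda})_+$. If $\ell>0$, the claim follows from the identity
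$$\mathbb E(1-e^{-\zeta^2/2-\zeta Z})_+=2\Phi(\zeta/2)-1.$$
If $\ell=0$, the variables $\zeta^{-1}(1-e^{-\Lambda})_+$ are bounded in $L^2$ and converge in law to $Z_+$. Therefore $\|\mathbb P-\mathbb Q\|\sim\zeta/\sqrt{2\pi}\sim2\Phi(\zeta/2)-1$. ∎

### 3.3 Dimension proportional to the sum of the parameters

Let $a_1=\dots=a_k=a$ be fixed and let $d\to\infty$. The rescaled coordinates $AX_i$ are then asymptotically gamma distributed. For $a\ge2$, Theorem 2 and the monotonicity of $\sigma_D$ in $D$ show that
$$\sigma_D\to0\quad\Longleftrightarrow\quad D/d^{1/a}\to\infty .$$
For approximation in probability, the critical exponent is half as large.

**Theorem 5.** *Fix $a>0$ with $a\ne1$, and fix $\kappa>0$. Let all the $a_i$ equal $a$, let $D=\lfloor d^\kappa\rfloor$, and let $d\to\infty$. Then*
$$\lim\Delta_D=0\ \text{ if }\ \kappa>\frac1{2a},\qquad\liminf\Delta_D>0\ \text{ if }\ \kappa<\frac1{2a}.$$

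For $a=1$, the function $\Lambda$ is itself quadratic. We do not settle the boundary case $\kappa=1/(2a)$.

*Proof of Theorem 5.* In this proof, constants may depend on $a$, and $d$ is large. By Stirling's formula, the density of $AX_1$ on $(0,1]$ is comparable to $t^{a-1}$, uniformly in $d$. Likewise, the density of $(AX_1,AX_2)$ on $(0,1]^2$ is comparable to $(tt')^{a-1}$.

Suppose first that $\kappa>1/(2a)$. Choose $\lambda>1/a$ and $\eta>0$ with $\lambda+\eta<2\kappa$, and set $l:=d^{-\lambda}$, $h:=d^\eta$. Since $\mathbb E(AX_1)^m\le(a)_m$ for every $m$, a union bound shows that all the $AX_i$ lie in $[l,h]$ with probability tending to one.

Put $z:=(\sqrt h+\sqrt l)/2$ and $q:=(\sqrt h-\sqrt l)/(\sqrt h+\sqrt l)$. Each $t\in[l,h]$ can be written as $t=z^2(1+2q\cos\phi+q^2)$, and we have the classical Chebyshev series
$$\log t=2\log z+2\sum_{n\ge1}\frac{(-1)^{n-1}q^n}n\cos n\phi .$$
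Here $\cos n\phi$ is a polynomial of degree $n$ in $t$. The terms with $n>D$ contribute at most $2q^D/(1-q)$ in absolute value. This is $o(1/d)$, because $1-q\ge d^{-(\lambda+\eta)/2}$. Since $\Lambda-(a-1)\sum_i\log(Ax_i)$ is quadratic, $\Delta_D\to0$.

Now let $\kappa<1/(2a)$, and suppose that $\Delta_D\to0$ along a subsequence. Put $\varepsilon_0:=|a-1|(\log2)/4$. There are polynomials $u\in\mathcal P_D$ for which the set $B:=\{|\Lambda-u|>\varepsilon_0\}$ satisfies $\mathbb P(B)\to0$. We restrict $u$ to a suitable line and derive a contradiction.

*Step 1: choice of a line.* Let $J:=\lfloor a^{-1}\log_2d\rfloor$. For $1\le j\le J$, put
$$I_j:=(2^{-j},2^{1-j}],\qquad\pi_j:=\mathbb P(AX_1\in I_j),\qquad N_j:=\#\{i:AX_i\in I_j\}.$$
The density estimates give $k\pi_j\ge c$ and $\mathbb EN_j^2\le k\pi_j+Ck^2\pi_j^2\le C(k\pi_j)^2$. By the Cauchy–Schwarz inequality,
$$\frac1k\sum_i\mathbb P(\boldsymbol X\in B\mid AX_i\in I_j)=\frac{\mathbb E[N_j\mathbf 1_B]}{k\pi_j}\le C\,\mathbb P(B)^{1/2}.\tag{16}$$

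Let $\boldsymbol e_i$ be the vertex of the simplex where $x_i=1$. For $\boldsymbol\xi$ in the interior of the opposite face, consider the line
$$\boldsymbol x(t):=(t/A)\,\boldsymbol e_i+(1-t/A)\,\boldsymbol\xi .$$
For each $i$, we have $\boldsymbol X=\boldsymbol x(AX_i)$ with a random $\boldsymbol\xi$ that is independent of $X_i$. Call $t$ *good* if $\boldsymbol x(t)\notin B$. Let $\beta_j$ be the proportion, in Lebesgue measure, of the points of $I_j$ that are not good.

The conditional law of $AX_i$ on $I_j$ is comparable to the uniform law. By (16), the mean of $\beta_j$ over $i$ and $\boldsymbol\xi$ is therefore at most $C\,\mathbb P(B)^{1/2}$, uniformly in $j$. So we can fix a line on which
$$\beta_1+\beta_{J-2}+\beta_J+\frac1J\sum_{j=1}^J\beta_j=o(1).\tag{17}$$
On this line, $\log K(\boldsymbol x(t))=(a-1)\log t+d(a-1)\log(1-t/A)+z_0$ for a constant $z_0$. The polynomial $p(t):=(u+\log g)(\boldsymbol x(t))-z_0$ has degree at most $D$, and
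$$|p(t)-(a-1)\log t|\le\varepsilon_0+Ct\qquad\text{for all good }t\in(0,1].\tag{18}$$
In particular, $|p|\le\mu:=CJ$ at the good points of $(2^{-J},1]$.

*Step 2: growth of $p$.* Let $M(\nu):=\max_{|z|=\nu}|p(z)|$ for complex $z$. By (17), the good part of $I_1$ has measure at least $1/4$. It therefore contains $D+1$ points with consecutive gaps at least $1/(5D)$. Lagrange interpolation at these points gives
$$M(1)\le\mu\sum_{m=0}^D\frac{(10D)^D}{m!\,(D-m)!}\le\mu\,(20e)^D .$$
Choose $\lambda\in(2\kappa,1/a)$ and put $\nu:=d^{-\lambda}>2^{-J}$. By (17), the integral of $\mathrm dt/t$ over the good part of $(\nu,1)$ is at least
$$\log(1/\nu)-\sum_{j=1}^J\beta_j=(\lambda-o(1))\log d.$$
Either $M(\nu)\le\mu$, or Beurling's inequality (B.3) gives
$$\log\frac{M(\nu)}\mu\le2\,d^{-\lambda/2+o(1)}\,D\log(20e)\longrightarrow0 .$$
In both cases $M(\nu)\le2\mu$ eventually. Cauchy's estimate then gives $|p'(z)|\le4\mu/\nu$ for $|z|\le\nu/2$.

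*Step 3: contradiction.* By (17), there are good points $t'\in I_J$ and $t''\in I_{J-2}$. They satisfy $2t'\le t''\le16\,d^{-1/a}\le\nu/2$. Step 2 gives
$$|p(t'')-p(t')|\le64\,\mu\,d^{\lambda-1/a}\longrightarrow0.$$
But (18) gives $|p(t'')-p(t')|\ge|a-1|\log2-2\varepsilon_0-o(1)=2\varepsilon_0-o(1)$. ∎

## Appendix A. Jacobi polynomials and Dirichlet moments

In the first lemma, $U\sim\mathrm{Beta}(a,b)$, $A=a+b$, $r=a/A$, and the index $i$ is dropped. Set $F_0:=1$ and, for $n\ge1$,
$$\gamma_n:=\frac{n!\,(A+n-1)_n}{(A)_{2n}}=\frac{(n-1)!}{\theta_n(A)_n}.$$
The remainder used in the proof of Theorem 1 is
$$\rho_D(x):=\log x-\psi(a)+\psi(A)+\sum_{n=1}^D\theta_nF_n(x).$$

**Lemma 1.** *Let $a,b>0$.*

*(i) The $F_n(U)$ are orthogonal, $h_n:=\mathbb EF_n(U)^2=\gamma_n(b)_n/(a)_n$ for $n\ge1$, and $\|\rho_D(U)\|_2\to0$ as $D\to\infty$.*

*(ii) For $0<x<1$ and $D\ge1$,*
$$|\rho_D(x)|\le\frac1{(A+2D)\,x}\Big\{\frac{a+D}D\,|F_{D+1}(x)|+\frac{b+D}{A+D}\,|F_D(x)|\Big\}.$$

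*(iii) If $a\ge1$ and $y=x/r-1$, then $|F_n(x)|\le C_n(|y|+a^{-1/2})^n$.*

*Proof of Lemma 1.* Rodrigues' formula (Szegő, 1975, Section 4.3) reads
$$(a)_n\,t^{a-1}(1-t)^{b-1}F_n(t)=\frac{\mathrm d^n}{\mathrm dt^n}\big[t^{a+n-1}(1-t)^{b+n-1}\big].$$
Integrating by parts $n$ times gives
$$\mathbb E[F_n(U)f(U)]=\frac{(-1)^n}{(a)_n}\,\mathbb E\big[U^n(1-U)^nf^{(n)}(U)\big]\tag{A.1}$$
for $f$ smooth on $[0,1]$. The formula also holds for $f=\log$, since the boundary terms at zero are of order at most $t^a|\log t|$.

The leading coefficient of $F_n$ is $\ell_n:=(-1)^n(A+n-1)_n/(a)_n$, and $\mathbb E[U^n(1-U)^n]=(a)_n(b)_n/(A)_{2n}$. So (A.1) gives the orthogonality, the value of $h_n$, and
$$\mathbb E[F_n(U)\log U]=-\frac{(n-1)!\,(b)_n}{(a)_n(A)_n}=-\theta_nh_n .$$
Also $\mathbb E\log U=\psi(a)-\psi(A)$. Polynomials are dense in $L^2$ of the beta law, and (i) follows.

For (ii), put
$$J_n(x):=\mathbb E\Big[F_n(U)\,\frac{\log x-\log U}{x-U}\Big]=\int_0^\infty\mathbb E\Big[\frac{F_n(U)}{U+t}\Big]\frac{\mathrm dt}{x+t}.$$
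By (A.1), the expectation inside the integral equals $\frac{n!}{(a)_n}\mathbb E[U^n(1-U)^n(U+t)^{-n-1}]$. It is positive, and for $n\ge1$ its integral over $t>0$ is $\theta_nh_n$. Thus $0<J_n(x)\le\theta_nh_n/x$. The Christoffel–Darboux formula gives
$$\rho_D(x)=\mathbb E\Big[(\log x-\log U)\sum_{n=0}^D\frac{F_n(x)F_n(U)}{h_n}\Big]=\frac{\ell_D}{\ell_{D+1}h_D}\big\{F_{D+1}(x)J_D(x)-F_D(x)J_{D+1}(x)\big\}.$$
Part (ii) now follows from
$$\Big|\frac{\ell_D}{\ell_{D+1}}\Big|\,\theta_D=\frac{a+D}{D(A+2D)},\qquad\frac{\theta_{D+1}h_{D+1}}{\theta_Dh_D}=\frac{D(b+D)}{(a+D)(A+D)} .$$

For (iii), the three-term recurrence of the Jacobi polynomials, divided by $r$, is
$$p_nF_{n+1}=(p_n+q_n-1-y)F_n-q_nF_{n-1},\qquad n\ge1,$$
where
$$p_n=\frac{(a+n)A(A+n-1)}{a(A+2n-1)(A+2n)},\qquad q_n=\frac{nA(b+n-1)}{a(A+2n-2)(A+2n-1)} .$$
For $A\ge a\ge1$, we have $p_n\ge1/(4n+2)$, $|p_n-1|\le C_n/a$ and $0\le q_n\le n/a$. Induction from $F_0=1$ and $F_1=-y$ gives the claim. ∎

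The second lemma concerns the joint law of the coordinates.

**Lemma 2.** *(i) For $n\ge1$, $F_{n,i}(X_i)$ is orthogonal to $\mathcal P_{n-1}$, and*
$$\mathbb E[F_{n,i}(X_i)F_{n,j}(X_j)]=(-1)^n\gamma_n\qquad(i\ne j).$$

*(ii) If $a_i\ge1$, then $\|y_i\|_p\le C_p\,a_i^{-1/2}$ for every $p\ge1$. If $a_i\ge16$, then $\|r_i/X_i\|_8\le2$.*

*Proof of Lemma 2.* We have $(X_j)_{j\ne i}=(1-X_i)\boldsymbol Y$, where $\boldsymbol Y$ is independent of $X_i$ and $\mathbb EY_j^n=(a_j)_n/(b_i)_n$. Conditioning on $X_i$ therefore maps $\mathcal P_m$ into the polynomials of degree at most $m$ in $X_i$. This proves the orthogonality. It also shows that the coefficient of $X_i^n$ in $\mathbb E[F_{n,j}(X_j)\mid X_i]$ is $(A+n-1)_n/(b_i)_n$. Applying (A.1) gives the covariance.

For (ii), use the gamma variables from the proof of Theorem 4. We have
$$a_iy_i=\mathbb E\big[(G_i-a_i)-r_i(G-A)\mid\boldsymbol X\big].$$
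The $m$th cumulant of a $\mathrm{Gamma}(z)$ variable is $(m-1)!\,z$, so its centered $L^p$ norm is at most $C_p\sqrt z$ for $z\ge1$. Jensen's inequality gives $a_i\|y_i\|_p\le C_p(\sqrt{a_i}+r_i\sqrt A)\le2C_p\sqrt{a_i}$. Lastly, for $a_i\ge16$,
$$\mathbb E(r_i/X_i)^8=\prod_{j=1}^8\frac{r_i(A-j)}{a_i-j}\le2^8 .\qquad∎$$

## Appendix B. Inequalities quoted from the literature

**Polynomials of log-concave vectors** (Carbery and Wright, 2001, Theorems 7 and 8). Let $\boldsymbol Z$ have a log-concave density on $\mathbb R^m$, and let $p\ne0$ be a real polynomial of degree at most $D$. With constants independent of $m$ and of the law of $\boldsymbol Z$,
$$\|p(\boldsymbol Z)\|_4\le C_D\,\|p(\boldsymbol Z)\|_2,\tag{B.1}$$
$$\mathbb P(|p(\boldsymbol Z)|\le t)\le CD\,\big(t/\|p(\boldsymbol Z)\|_2\big)^{1/D},\qquad t>0.\tag{B.2}$$

**Minimum modulus** (Beurling, 1933; also stated in Rippon and Stallard, 2013). Let $f$ be entire, with $M(\nu):=\max_{|z|=\nu}|f(z)|$. Let $0<\nu_1<\nu_2$ and $0<\mu<M(\nu_1)$, and put $E:=\{t\in(\nu_1,\nu_2):\min_{|z|=t}|f(z)|\le\mu\}$. Then
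$$\log\frac{M(\nu_1)}\mu\le2\exp\Big(-\frac12\int_E\frac{\mathrm dt}t\Big)\log\frac{M(\nu_2)}\mu .\tag{B.3}$$
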